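# Information Freshness in Dense Saturated Wireless Networks: A Square-Root Law for Local Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a network must each transmitter observe for a decentralized schedule to be as fresh as a centralized one? We answer this question for Poisson bipolar networks with Rayleigh fading and saturated sources, as the density $\lambda$ tends to infinity. Each transmitter reads the relative positions and random seeds of the links in a stopping set that contains $m$ transmitters on average. It has a slot clock and a compass, but no absolute position, messages, or feedback. For the peak age of information (AoI), we prove that: *i*) local policies asymptotically match the best central controller if $m/\sqrt\lambda\to\infty$, and all of them lose a constant factor if $m/\sqrt\lambda\to0$; *ii*) for disks of fixed or random radius, the threshold is $\lambda$ instead of $\sqrt\lambda$; and *iii*) a bounded $m$ suffices to come within any factor larger than $e$ of the central optimum.

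## I. Introduction

Monitoring and control applications need recent information, and the AoI [2] measures how well a network supplies it. When links interfere, the best peak AoI is obtained by a controller that chooses which links transmit together [3]. A large network cannot afford such a controller. It therefore matters how much of its performance can be recovered from local observation, and how much observation is needed.

Yang, Arafa, Quek and Poor [1] posed this problem for Poisson networks. Following Baccelli, Błaszczyszyn and Singh [4], they describe a transmitter's knowledge by a stopping set and turn that knowledge into an ALOHA access probability. Related designs appear in [5], [6]. The discussion of simulations in [1] suggests that a few neighbors give much of the gain, that growing windows eventually reproduce a central controller, and that the size of a window matters more than its shape. These works optimize within ALOHA, so they do not determine what a stopping set makes possible.

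We optimize over the stopping set and over the use made of it. This changes the problem in two respects.

1. *Design:* Observations are used to correlate transmissions. As in seed-based access [7], a transmitter can predict the random draws of the links it observes.
2. *Analysis:* The lower bound must cover every adaptive window and every decision rule, although the optimal central schedule is unknown.

### A. Approach and Summary of Results

In a dense network, almost any spatial pattern of active links can be assembled. The transmitters only lack a common origin for the pattern. We let them find one by following coalescing walks through the network. Conversely, we show that transmitters with smaller windows cannot avoid one another. The results, all for saturated sources and $\lambda\to\infty$, are as follows.

- The central optimum is asymptotic to $\lambda/\Theta$, where $\Theta$ is the largest throughput per unit area of a configuration of links. Windows of size $m\gg\sqrt\lambda$ attain it, and windows of size $m\ll\sqrt\lambda$ do not (Theorems 1 and 3).
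- For disks, including the fixed-radius and nearest-neighbor disks of [1], the threshold is $\lambda$. Shape thus changes the required information quadratically.
- Windows of bounded size achieve a factor $e+\epsilon$ (Theorem 2). In contrast, locally adaptive ALOHA gains nothing at leading order, even from observing the whole plane (Lemma 2).

Several ingredients come from other fields. Agreeing on a point from shifted views is the shift-hashing problem of Boyle et al. [10], which builds on Pollard's walks [8] and on [9]. Benjamini, Schramm and Wilson [11] obtained a square-root law for evaluating Boolean functions, using coalescing paths, collision counts and repeated random starts. We adapt these ideas to a variant of the Poisson tree of [12]. The converse uses Reimer's theorem [13] in the way Kahn, Saks and Smyth [14] used it for the dual BKR inequality. To our knowledge, the information threshold for scheduling is new.

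Section II gives the model, Section III the policies, and Section IV the lower bounds. Section V contains examples and Section VI concludes.

## II. System Model

### A. Network Structure

The transmitters $X_i$ form a Poisson process of density $\lambda$ in $\mathbb R^2$. The receiver $y_i$ lies at distance $1$ from $X_i$, in an independent uniform direction. Link $i$ also carries a *seed* $(\sigma_{i,0},\sigma_{i,1},\dots)$ of independent uniform variables. Each entry can be split into several independent variables. We write $\Phi$ for the process of links and $\mathbb E^0$ for its Palm expectation [15].

Time is slotted and all powers are equal. The path loss exponent is $\alpha>2$, the SINR threshold is $T>0$, and Rayleigh fading is independent across slots and transmitter-receiver pairs. If the set of active links is $\Psi$, then $i\in\Psi$ succeeds with probability [1, Lemma 1]

$$\mu_i(\Psi)=s\exp\Big(-\sum_{j\in\Psi\setminus\{i\}}f(X_j-y_i)\Big),\qquad f(z)=\log(1+T|z|^{-\alpha}).\tag{1}$$

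Here $s\in(0,1]$ is the success probability under noise alone. We put $b=1-e^{-f}$, and also regard $f$ and $b$ as functions of distance. Both are integrable over the plane. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,T,s$.

### B. Age of Information

Sources are *saturated*: they always have a fresh sample to send. The peaks of the age are then the times between deliveries. Let $\Psi_t$ be the active set in slot $t$. By the martingale strong law, the peak AoI of link $i$, defined as the upper limit of its averaged peaks, is $1/\theta_i$, where

$$\theta_i=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbf 1\{i\in\Psi_t\}\,\mu_i(\Psi_t).$$

The *network peak AoI* $A$ is the upper limit, as $L\to\infty$, of the average of $1/\theta_i$ over $X_i\in[-L,L)^2$.

*Remark 1:* The interference is that of the dominant system used for design in [1]. With i.i.d. slots and Bernoulli arrivals of rate $\xi$, the first-come-first-served peak AoI there is $1/\xi+(1-\xi)/(\theta_i-\xi)$. Its minimum over $\xi$ is $(2+2\sqrt{1-\theta_i})/\theta_i$, which is within $2$ of $4/\theta_i$. We do not treat transmitters that fall silent when their queues empty.

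### C. Stopping Sets and Scheduling Policy

A *central policy* chooses $\Psi_t$ from all of $\Phi$ and all past outcomes, before the fading of slot $t$ is drawn.

A link *touches* a set if one of its ends lies in the set. A *local policy* is a measurable rule that maps a configuration $\phi$, seen from a transmitter at the origin, to a compact window $S(\phi)\ni0$ and a decision for each slot. It must have the stopping property:

> If the same links of $\phi$ and $\phi'$, seeds included, touch $S(\phi)$, then $\phi$ and $\phi'$ give the same window and the same decisions.

Every transmitter applies the rule after translating itself to the origin. By the ergodic theorem, $A=\mathbb E^0[1/\theta_0]$.

The *size* of the policy is $m=\lambda\,\mathbb E^0|S|$, where $|S|$ is the area. An added link $v$ touches $S(\Phi+v)$ exactly when it touches $S(\Phi)$. Mecke's formula [15] therefore shows that the mean number of other links observed lies between $m$ and $2m$.

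## III. Scheduling Policy Design

### A. Preliminaries

For a finite set of links, let $W(\Psi)=\sum_i\mu_i(\Psi)$. Let $W_L$ be its supremum over all finite sets of unit-length links with transmitters in $[0,L)^2$.

**Lemma 1.** *The limit $\Theta=\lim_{L\to\infty} W_L/L^2$ exists, equals $\inf_LW_L/L^2$, and lies in $(0,\infty)$. Every central policy, and hence every local policy, has $A\ge\lambda/\Theta$.*

*Proof.* A set of $k$ links in the square has $W\le ke^{-(k-1)f(2L+1)}$, so $W_L<\infty$. Removing interferers raises success probabilities, so $W_{L'}\le\lceil L'/L\rceil^2W_L$. This gives the limit. Vertical links on $3\mathbb Z^2$ show that $\Theta>0$.

If $[-L,L)^2$ holds $N$ transmitters, their throughputs $\theta_i$ sum to at most $W_{2L}$. By Cauchy–Schwarz, the average of $1/\theta_i$ is at least $N/W_{2L}$, which tends to $\lambda/\Theta$. ∎

Our object of study is the ratio

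$$\mathsf R(\lambda,m)=\frac{\Theta}{\lambda}\inf\{A:\text{local policies of size at most }m\}\ \ge1.$$

We define $\mathsf R_{\rm disk}$ in the same way for windows that are disks centered at the transmitter, with possibly random radius.

In *locally adaptive ALOHA*, link $i$ transmits independently in each slot with probability $\gamma_i$, a translation-invariant function of the geometry. This is the class considered in [1]. The next lemma follows from the proportional-fairness calculation of [4]. Put

$$\Gamma=\int_{\mathbb R^2} b=\pi T^{2/\alpha}\frac{2\pi/\alpha}{\sin(2\pi/\alpha)}.$$

**Lemma 2.** *The best locally adaptive ALOHA has $A\sim e\Gamma\lambda/s$, whether it observes nothing or the whole plane.*

*Proof.* Here $\theta_0=s\gamma_0\prod_{j\ne0}(1-\gamma_jb(X_j-y_0))$. Let $B_0=\sum_{j\ne0}b(y_j)$. Jensen's inequality and mass transport give

$$\log(sA)\ge\mathbb E^0[-\log\gamma_0+\gamma_0B_0]\ge\mathbb E^0[(1+\log B_0)^+].$$

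The variable $B_0$ has mean $\lambda\Gamma$ and variance $O(\lambda)$. By Chebyshev's inequality, the right side is at least $\log(e\Gamma\lambda)-o(1)$. Conversely, the constant $\gamma=1/(\Gamma\lambda)$ gives $A=(s\gamma)^{-1}\exp\big(\lambda\int\frac{\gamma b}{1-\gamma b}\big)\sim e\Gamma\lambda/s$. ∎

Call a set of links *sparse* if each square of the integer grid holds at most $n_*=1+3^\alpha/T$ transmitters. For a sparse set, any point $x$ and any $d\ge1$, summation over squares gives

$$\sum_{|X_j-x|\ge d}f(X_j-x)+\sum_{|y_j-x|\ge d}f(y_j-x)\le Cd^{2-\alpha}.\tag{2}$$

**Lemma 3.** *(a) Every finite $\Psi$ has a sparse subset $\Psi'$ with $W(\Psi')\ge W(\Psi)$.*

*(b) Let $\epsilon>0$ and let $L$ be a large enough integer. There are a sparse set $\mathcal P$ with distinct transmitters in $[0,L)^2$, a number $\eta>0$, and weights $w_a\ge0$ with $\sum_{a\in\mathcal P}w_a\ge(\Theta-\epsilon)L^2$, for which the following holds. Take any subset of $\mathcal P_\infty=\mathcal P+L\mathbb Z^2$ and move each endpoint by at most $\eta$. Then every remaining copy of $a$ succeeds with probability at least $w_a$.*

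*Proof.* (a) Among the subsets maximizing $W$, take one of least cardinality. All its $\mu_i$ are positive. Deleting $j$ cannot increase $W$, so

$$\mu_j\ge\sum_{i\ne j}\mu_i\,T|X_j-y_i|^{-\alpha}.$$

If a unit square holds $k$ transmitters, apply this to the one with the least $\mu_j$. It gives $1\ge(k-1)T3^{-\alpha}$.

(b) Choose a set with $W>\Theta L^2-1$. By continuity we may take its transmitters distinct, and by (a) we may take it sparse. Now repeat it periodically. Only $O(L^{3/2})$ links lie within $\sqrt L$ of the boundary of the square. By (2), each other link loses $O(L^{1-\alpha/2})$ in success probability. The total loss is $o(L^2)$. Define $w_a$ by (1) for $\mathcal P_\infty$, with each distance $d$ replaced by $(d-2\eta)^+$. Then $w_a\to\mu_a(\mathcal P_\infty)$ as $\eta\downarrow0$. ∎

### B. Landmark Scheduling Policy

A *landmark rule* explores a stopping set around a given location. It uses only the transmitters in that set and their entries $\sigma_{i,0}$, and it either returns one of them or fails. Let $\Delta(z)$ be the probability that the rule, applied to $\Phi$ at $0$ and at $z$, does not return the same transmitter. Failure counts as disagreement.

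**Lemma 4.** *For $\lambda\ge1$ and $D\ge2$, there is a landmark rule whose window has area at most $CD\lambda^{-1/2}\log^5D$ and which satisfies $\Delta(z)\le(1+|z|)/D$ for all $z$.*

*Proof.* See Appendix A. ∎

*1) Design:* Take $\mathcal P$ from Lemma 3. Divide the directions into $J\ge4\pi/\eta$ equal sectors, and put $h=\lambda^{-1/3}$ and $\nu=\lambda h^2/J$. Transmitter $i$ proceeds as follows.

1. It applies the landmark rule at $X_i$ to $\Phi\setminus\{i\}$, obtaining a link $k=Z_i$. On failure it takes $Z_i=i$.
2. It divides the links into *cells*, according to the square of the grid $X_k+h\mathbb Z^2$ containing the transmitter and the sector containing the direction. Let its own cell hold $N_i$ links, let $r_i$ be its rank among them by abscissa, and put $N_i'=\max(N_i,\nu)$.
3. In slot $t$, it reads from $\sigma_{k,t}$ a shift $U\in[0,L)^2$, a rotation $\Omega$ and a number $V\in[0,1)$, all uniform and independent. It transmits if its cell contains a link of $X_k+\Omega(\mathcal P_\infty+U)$ and $r_i-1\le VN_i'<r_i$.

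Its window is the landmark window together with $[-h,h]^2$. The latter adds only $4\lambda^{1/3}$ to the size.

**Theorem 1.** *Let $0<\beta<\min(1,\alpha-2)$. There is a constant $C_\beta$ such that, for all $K\ge C_\beta$,*

$$\limsup_{\lambda\to\infty}\mathsf R(\lambda,K\sqrt\lambda)\le1+C_\beta K^{-\beta},\qquad\limsup_{\lambda\to\infty}\mathsf R_{\rm disk}(\lambda,K\lambda)\le1+C_\beta K^{-\beta/2}.$$

*Proof.* See Appendix B. ∎

With Lemma 1, this shows that the central optimum is asymptotic to $\lambda/\Theta$.

*2) Bounded windows:* Without a common landmark, small groups of links can still assemble finite copies of $\mathcal P$. These copies then contend as single packets do in ALOHA.

**Theorem 2.** *For every $\epsilon>0$ there is $m_\epsilon<\infty$ such that $\limsup_{\lambda\to\infty}\mathsf R(\lambda,m_\epsilon)\le e+\epsilon$. Deterministic windows suffice.*

*Proof.* See Appendix C. ∎

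## IV. Performance Analysis

We now bound the performance of an arbitrary local policy of size at most $m$.

### A. Distribution of the Active Links

Given $M>0$, call a link *light* if its window has area at most $M/\lambda$, is touched by at most $M$ links, and lies within distance $R_0$ of its transmitter. By Markov's inequality, for $R_0$ large enough (depending on the policy),

$$\mathbb P^0(\text{link }0\text{ is not light})\le(3m+2)/M.\tag{3}$$

Fix a slot, and let $\Lambda$ be the set of light active links. A *$k$-witness event* states that some set of at most $k$ links of $\Lambda$, with transmitters in a given bounded region, belongs to a given measurable family. Links may carry extra independent marks for this purpose.

The next lemma shows that when $M\ll\sqrt\lambda$, active links cannot repel one another.

**Lemma 5.** *Let $E,E'$ be $k$-witness events. Let $E'_U$ be the translate of $E'$ by an independent vector $U$, uniform on $[0,a]^2$. Then*

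$$\mathbb P(E\cap E'_U)\ge\Big(1-\frac{4k^2M^2}{\lambda a^2}\Big)\mathbb P(E)\,\mathbb P(E').$$

*Proof.* We use the following theorem of Reimer [13]. For $\mathcal A,\mathcal B\subset\{0,1\}^N$, let $\mathcal A\square\mathcal B$ consist of those $\omega$ for which there are two disjoint sets of coordinates such that the values of $\omega$ on the first force $\mathcal A$ and those on the second force $\mathcal B$. Let $\bar\omega$ be the bitwise complement of $\omega$. Then

$$|\mathcal A\square\mathcal B|\le|\{\omega\in\mathcal A:\bar\omega\in\mathcal B\}|.\tag{4}$$

Take independent copies $\Phi,\Phi'$ of the network. If $\Phi\in E$, choose a witness measurably and let $H$ be the union of its windows. Then $|H|\le kM/\lambda$, and at most $kM$ links of $\Phi$ touch $H$. By the stopping property, every configuration with the same links touching $H$ belongs to $E$. Define $H'$ likewise when $\Phi'\in E'$.

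Put $\Phi''=\Phi'+U$. Say that there is a *clash* if some link of $\Phi\cup\Phi''$ touches both $H$ and $H'+U$. Condition on $\Phi\in E$ and $\Phi'\in E'$. A given link of $\Phi$ touches $H'+U$ with probability at most $2|H'|/a^2$. The translate of a given link of $\Phi'$ touches $H$ with probability at most $2|H|/a^2$. At most $2kM$ links are candidates for a clash. Hence

$$\mathbb P(\Phi\in E,\ \Phi''\in E'_U,\ \text{no clash})\ge\Big(1-\frac{4k^2M^2}{\lambda a^2}\Big)\mathbb P(E)\mathbb P(E').\tag{5}$$

Given $U$, the processes $\Phi$ and $\Phi''$ are independent copies of the network. By the bound $R_0$, the events and their witnesses are determined by the links in a bounded region. Condition on $U$ and on the $N$ links of $\Phi\cup\Phi''$ in that region. There, $\Phi$ is a uniformly random subset $\omega\in\{0,1\}^N$ and $\Phi''$ is $\bar\omega$.

Let $\mathcal A=\{\omega:\omega\in E\}$ and $\mathcal B=\{\omega:\bar\omega\in E'_U\}$. On the event in (5), the links touching $H$ and those touching $H'+U$ are disjoint sets of coordinates forcing $\mathcal A$ and $\mathcal B$. By (4), the conditional probability of that event is at most the conditional probability that $\Phi\in E\cap E'_U$. Taking expectations finishes the proof. ∎

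### B. Throughput Lost to Crowding

**Lemma 6.** *There are integers $\ell,n$ with the following property. If a stationary set of active links has at least $n$ transmitters in $[0,\ell)^2$ with probability $p$, then its mean throughput per unit area is at most $\Theta-sp/(4\ell^2)$.*

*Proof.* Let $L$ be a multiple of $\ell$, and let $\Psi$ be the active links with transmitters in $[0,L)^2$. Divide this square into blocks of side $\ell$. Suppose $N_c$ blocks are *crowded*, meaning that they hold at least $n$ transmitters. We modify $\Psi$ in three steps.

First, delete the links of the crowded blocks. A block with $k$ links contributes at most $ske^{-(k-1)f(2\ell+1)}$. Given $\ell$, choose $n$ so that this is at most $s/4$ for all $k\ge n$.

Second, pass to a sparse subset by Lemma 3(a).

Third, insert one link with its transmitter at the center of each crowded block. By (2), each new link succeeds with probability at least $s(1-C\ell^{2-\alpha})$ and costs the old links at most $sC\ell^{2-\alpha}$ in total. For large $\ell$, the net gain is at least $s/2$ per block.

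Thus $W_L\ge W(\Psi)+sN_c/4$. Links outside the square only lower the throughput inside it. Take expectations, divide by $L^2$, and let $L\to\infty$. ∎

### C. Peak AoI

**Theorem 3.** *There is $c_0>0$ such that, for all large $\lambda$,*

$$\mathsf R(\lambda,c_0\sqrt\lambda)\ge1+c_0,\qquad\mathsf R_{\rm disk}(\lambda,c_0\lambda)\ge1+c_0.\tag{6}$$

*Moreover, if $m=o(\sqrt\lambda)$, then for every $d>0$,*

$$\liminf_{\lambda\to\infty}\mathsf R(\lambda,m)\ge\frac{\pi d^2\,b(1+d)}{2s}\,\Theta.\tag{7}$$

*Proof.* See Appendix D. ∎

Theorems 1–3 combine into the square-root law.

**Corollary 1.** *Let $\lambda\to\infty$, with $m=m(\lambda)$.*

- *If $m/\sqrt\lambda\to\infty$, then $\mathsf R\to1$.*
- *If $m\to\infty$ and $m/\sqrt\lambda\to0$, then $1+c_0\le\liminf\mathsf R\le\limsup\mathsf R\le e$.*
- *If $m/\lambda\to\infty$, then $\mathsf R_{\rm disk}\to1$. If $m/\lambda\to0$, then $\liminf\mathsf R_{\rm disk}\ge1+c_0$.*

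ALOHA with a constant access probability has size zero. Lemma 2 and (6) therefore show that locally adaptive ALOHA stays a constant factor above the central optimum, however far its window is enlarged.

## V. Numerical Examples

The throughput per unit area of any periodic configuration is a lower bound on $\Theta$. This lets us estimate the gaps. In each example, $\lambda\to\infty$ first.

*a) $\alpha=3.8$ and $T=1$, as in [1].* The ALOHA throughput is $s/(e\Gamma)\approx0.071s$. Evaluating (1) for vertical links on $1.3\mathbb Z\times3\mathbb Z$ gives about $0.14s$ per unit area. This pattern alone roughly halves the peak AoI.

*b) Small $T$.* Place $\lfloor1/T\rfloor$ links at each point of $3\mathbb Z^2$. The exponent in (1) stays bounded as $T\to0$, so $\Theta$ is at least of order $s/T$. Locally adaptive ALOHA then loses a factor at least of order $T^{2/\alpha-1}$, which is unbounded. Bounded windows still achieve $e+\epsilon$.

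*c) Sharp interference range.* Let $\alpha\to\infty$ and $\rho=T^{1/\alpha}\to\infty$. On a triangular lattice of spacing $(1+\epsilon)\rho$, the success probability tends to $s$. Hence $\Theta\ge(1-o(1))2s/(\sqrt3\rho^2)$. Taking $d=(1-\epsilon)\rho$ in (7) and letting $\epsilon\downarrow0$ gives the following limiting bounds.

| Policy class | Peak AoI relative to the central optimum |
|---|---|
| Locally adaptive ALOHA, any window | at least $2\pi e/\sqrt3\approx9.86$ |
| Best local policy, $1\ll m\ll\sqrt\lambda$ | between $\pi/\sqrt3\approx1.81$ and $e$ |
| Best local policy, $m\gg\sqrt\lambda$ | $1$ |

## VI. Conclusion

In a dense saturated Poisson network, the observation needed to match a central controller is of order $\sqrt\lambda$ links, or of order $\lambda$ if windows must be disks. Above the threshold, transmitters can agree on a landmark. Below it, they cannot prevent crowding.

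The law counts observed links and does not model the physical cost of observing them. Its converse relies on the absence of absolute positions, messages and feedback. The value of $\Theta$, the exact ratio below the threshold, and the extension to interacting queues remain open.

## Appendix

### A. Proof of Lemma 4

**Step 1: walks.** Consider first a Poisson process of unit density and a large integer $n$. Independently, give each point $p$ a Gaussian *jump* $\xi_p$ of mean $0$ and variance $n$, and *flag* it with probability $1/n$.

The walk from $x$ slides a vertical unit segment, initially centered at $x$, to the right. We call the abscissa time. When the segment hits a point $p$, it is recentered at $p+(0,\xi_p)$ and continues. Hits occur at rate $1$. Each changes the height by a uniform offset in $[-\frac12,\frac12]$ plus a Gaussian jump.

The *root* $\mathcal R(x)$ is the first flagged point hit, provided it occurs within time $4n$ of the start and within $5n$ hits. Otherwise it is undefined. Computing it explores finitely many rectangles of total area at most $4n$.

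**Step 2: coalescence.** Let $x=(u,v)\in[0,n]^2$. We show that the walks from $0$ and $x$, run without regard to flags, merge by time $3n$ with probability at least a constant $c_1>0$.

First run them in independent Poisson processes $\Pi_1,\Pi_2$. Let $H_t$ be the difference of their heights, so the segments overlap in length $o_t=(1-|H_t|)^+$. A *contact* is a hit, by either walk, inside the overlap. Each walk makes contacts at rate $o_t$. Let $N$ count the contacts in $[u,3n]$.

Given $k\ge1$ hits in total and their offsets, $H_t$ is Gaussian with variance $kn$ and mean at most $n+k/2$ in absolute value. For $t\in[2n,3n]$, the number $k$ is Poisson with mean in $[3n,6n]$. It lies in $[n,8n]$ with probability at least $1/2$. Thus $\mathbb Eo_t\ge c/n$ for these $t$, and $\mathbb EN\ge c$.

From any state, the number $k$ of hits in a further time $t$ is Poisson with mean $2t$, and

$$\mathbb E[k^{-1/2};k\ge1]\le\big(\mathbb E[2/(k+1)]\big)^{1/2}\le t^{-1/2}.$$

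Bounding the Gaussian density by its maximum, the mean number of contacts after the first is at most

$$2\int_0^{3n}\big(e^{-2t}+(2\pi nt)^{-1/2}\big)dt<4.$$

The strong Markov property gives $\mathbb P(N\ge1)\ge\mathbb EN/5$.

Now form one process from $\Pi_1$ on the moving segment of the first walk and $\Pi_2$ elsewhere. The segment is predictable in time, so this process is Poisson. In it, both walks follow their previous paths until the first contact. If the first walk makes that contact, both hit the same point and merge. The two contact rates are equal, so this has probability $\mathbb P(N\ge1)/2$. The claim follows.

**Step 3: popular roots.** Take $n$ and a constant $C_1$ large. By the law of large numbers and Kolmogorov's maximal inequality, the following hold except with probability $c_1/2$:

- each walk has at most $5n$ hits by time $4n$;
- the first walk has at least $n/2$ hits in $(3n,4n]$;
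- all its hits up to time $4n$ lie in $[-C_1n,C_1n]^2$.

The flags are independent of the walks. Given these events and a merger, with probability at least $(1-1/n)^{10n}(1-(1-1/n)^{n/2})\ge c$, no hit up to time $3n$ is flagged and some hit in $(3n,4n]$ is. Therefore

$$\mathbb P\big(\mathcal R(x)=\mathcal R(0)\in[-C_1n,C_1n]^2\big)\ge c,\qquad x\in[0,n]^2.\tag{8}$$

Let $B=[-(C_1+1)n,(C_1+1)n]^2$. Define the *weight* of a point $p$ by

$$q(p)=|\{x\in p+B:\mathcal R(x)=p\}|/|B|.$$

The fraction of $x\in[0,n]^2$ satisfying the event in (8) has mean at least $c$. It thus exceeds $c/2$ with probability at least $c/2$. Also, distinct roots have disjoint sets of starting points. So, for a constant $\tau>0$ and every $x$,

$$\mathbb P(\exists p\in x+B:q(p)\ge\tau)\ge\tau,\qquad\sum_{p\in x+B}q(p)\le4.\tag{9}$$

**Step 4: amplification.** Use $\sigma_{i,0}$ to give the transmitters jumps, flags, and one of $G$ equally likely colors. Measure length in units of $\sqrt{G/\lambda}$. The colors are then independent processes of unit density. Roots and weights are computed within each color.

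Draw $U_1,\dots,U_G$ uniformly from $B$ and $V_1,\dots,V_G$ uniformly from $2B$, independently. Call $p$ *certified* if $\mathcal R(p+U_k)=p$ for at least $\tau G/2$ values of $k$. This property does not depend on the observer.

The rule at $x$ computes $\mathcal R(x+V_k)$ for all $k$ and all colors. It tests the roots that lie in $x+B$ and returns the leftmost certified one.

Call a point *heavy* if its weight is at least $\tau/12$. By (9), each translate of $B$ holds at most $48G/\tau$ heavy points. Call $x$ *good* if the following three statements hold.

1. *Some point of $x+B$ is certified.* By (9) and Chernoff's bound, this fails with probability at most $(1-\tau)^G+e^{-\tau G/8}$.
2. *Every certified point of $x+B$ is heavy.* For $\tau G\ge2$, a point of weight $q<\tau/12$ is certified with probability at most $(2eq/\tau)^{\tau G/2}\le(12q/\tau)2^{-\tau G/2}$. By (9), failure has probability at most $(48G/\tau)2^{-\tau G/2}$.
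3. *Every heavy point of $x+B$ is found.* This fails with probability at most $(48G/\tau)(1-\tau/48)^G$.

For $G=\lceil C\log D\rceil$, these bounds sum to at most $1/(2D)$. Fix values of the $U_k,V_k$ for which $\mathbb P(0\text{ is not good})\le1/(2D)$. By stationarity, the same bound holds at every $x$.

Suppose $0$ and $x$ are good and $B\triangle(x+B)$ holds no heavy point. Then both locations list the same certified points and return the same one. Heavy points have density at most $48G/(\tau|B|)$. In the original units, this gives

$$\Delta(z)\le1/D+C\sqrt{G\lambda}\,|z|/n.$$

Take $n$ to be a large constant times $D\sqrt{G\lambda}$, rounded up. The rule runs at most $G^2(G+1)$ walks, each exploring area at most $4nG/\lambda$. The total is $O(G^{9/2}D/\sqrt\lambda)$. ∎

### B. Proof of Theorem 1

We begin with two Poisson estimates. Put $F=\int f$ and $\bar Y=\lambda^{-1}\sum_{j\ne0}f(X_j-y_0)$. For $u>0$, dominated convergence gives $\mathbb E^0e^{u\bar Y}=\exp(\lambda\int(e^{uf/\lambda}-1))\to e^{uF}$. Hence

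$$e^{u\bar Y}\to e^{uF}\quad\text{in }L^2.\tag{10}$$

Next, consider the links whose direction is in the sector of link $0$. Let $N^*$ be the largest number of their transmitters in an axis-parallel square of side $h$ containing the origin. For fixed $\delta>0$, each such square lies in one of boundedly many fixed squares of side $(1+\delta)h$. Their counts, apart from link $0$, are Poisson with mean $(1+\delta)^2\nu$. Thus

$$\max(N^*/\nu,1)\to1\quad\text{in }L^2\text{ as }\nu\to\infty.\tag{11}$$

Condition on the geometry and on all $\sigma_{i,0}$. The slots are then i.i.d., so $\theta_0$ is the probability of delivery in one slot. For large $\lambda$, a cell contains at most one link of the pattern. It contains a copy of a given $a\in\mathcal P$ with probability $h^2/(JL^2)=\nu/(\lambda L^2)$. Link $i$ therefore transmits in the role of $a$ with probability $\nu/(\lambda L^2N_i')$. Its total access probability is at most $n_*/\lambda$.

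Active links with the same landmark occupy distinct cells. They form a subset of the pattern with endpoints moved by at most $\sqrt2h+2\pi/J\le\eta$, so Lemma 3(b) applies to them. Links with other landmarks decide independently of this group. Applying Jensen's inequality to their factor in (1) gives

$$\lambda\theta_0\ge(\Theta-\epsilon)\frac{\nu}{N_0'}e^{-n_*Y},\qquad Y=\frac1\lambda\sum_{j:Z_j\ne Z_0}f(X_j-y_0).$$

Since $Y\le\bar Y$, we have $e^{n_*Y}\le1+CY+e^{n_*\bar Y}\mathbf 1\{\bar Y>F+1\}$. By (10) and (11),

$$\limsup_{\lambda\to\infty}\frac A\lambda\le\frac{1+C\limsup_{\lambda\to\infty}\mathbb E^0Y}{\Theta-\epsilon},\tag{12}$$

where $C$ does not depend on $\epsilon$.

We compute $\mathbb E^0Y$ by Mecke's formula, adding links at $0$ and $z$. Each ignores itself when it searches for a landmark. Whatever the direction of link $0$, they disagree with probability at most $\Delta(z)+\mathbb P(z\in S)+\mathbb P(-z\in S)$, where $S$ is the landmark window for $\Phi$.

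For fixed $D$, the last two terms are bounded by $1$ and have integral $\mathbb E|S|\to0$. The function $\bar f(z)=\mathbb E^0f(z-y_0)$ is integrable, so their contribution vanishes. For $\beta<\beta'<\min(1,\alpha-2)$, Lemma 4 gives

$$\limsup_{\lambda\to\infty}\mathbb E^0Y\le\int\min\Big(1,\frac{1+|z|}D\Big)\bar f(z)\,dz\le C_{\beta'}D^{-\beta'}.$$

The size is at most $C\sqrt\lambda\,D\log^5D+4\lambda^{1/3}$. Take $D=K^{\beta/\beta'}$ with $K$ large, and let $\epsilon\downarrow0$ in (12). This proves the first bound.

For disks, let the landmark be the transmitter within distance $D$ that has the least $\sigma_{i,0}$. Then $\Delta(z)\le C|z|/D+o(1)$, and one added link changes the result with probability $o(1)$. The same argument applies, with size $\pi D^2\lambda$. ∎

### C. Proof of Theorem 2

Fix a small $\epsilon$. Choose $L$ large, then $\mathcal P$ and $J$ as in Section III, and then a large constant $\nu$. Put $h=\sqrt{J\nu/\lambda}$, and let $\Omega_j$ be the rotation by $2\pi j/J$.

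In each slot, each link $k$ uses its seed to *call* with probability $1/(\lambda L^2)$. It also draws $j\in\{1,\dots,J\}$ and $V\in[0,1)$ uniformly. For each $a\in\mathcal P$, the call addresses one cell. This cell consists of the links whose transmitter lies in the square of side $h$ centered at $X_k+\Omega_jX_a$ and whose direction lies in the sector of $\Omega_ja$. The call selects at most one link of the cell, by the rank rule of Section III. A link transmits if some call selects it.

No message is sent, because a link reads the seeds of all its possible callers. Its window consists of $J|\mathcal P|$ fixed squares of side $h$ together with $[-h,h]^2$. The size is at most $(J|\mathcal P|+4)J\nu$, independently of $\lambda$.

For link $0$ and each $a$, exactly one $j$ gives the right sector. The number of other links that can call it in this role is Poisson with mean $J\nu$. By this and (11), for large $\nu$ the following holds with probability at least $1-\epsilon^2$. Each role has at least $(1-\epsilon)J\nu$ possible callers, and each of them selects link $0$ in that role with probability at least $1/((1+\epsilon)\lambda L^2J\nu)$.

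Say that a call is *near* if $X_k+\Omega_j[0,L]^2$ comes within distance $\sqrt L$ of the origin. Given the geometry, we need two quantities. By the law of large numbers, both converge in probability as $\lambda\to\infty$.

- The sum of the probabilities of near calls has limit at most $(1+2/\sqrt L)^2$. Each term tends to zero, so for large $L$ no near call occurs with probability at least $e^{-1}-\epsilon$.
- The mean contribution of all other calls to the exponent in (1) is bounded by a sum with limit $n_*\int_{|z|>\sqrt L}T(|z|-2)^{-\alpha}dz$. This is less than $\epsilon$ for large $L$.

Consider the events that $k$ selects link $0$ in role $a$ and no other link makes a near call. Any call selecting link $0$ is near, so for small $h$ these events are disjoint as $(k,a)$ varies. Distinct links call independently. Lemma 3(b) and $e^{-x}\ge1-x$ now show that, for large $\lambda$ and with probability at least $1-2\epsilon^2$,

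$$\lambda\theta_0\ge\frac{1-\epsilon}{1+\epsilon}(\Theta-\epsilon)(e^{-1}-2\epsilon).$$

To protect the remaining links, use ALOHA with probability $1/\lambda$ in every $\lceil1/\epsilon\rceil$-th slot. This reduces the bound above by a fraction at most $\epsilon$. By Jensen's inequality, it guarantees $\lambda\theta_0\ge(\epsilon s/2)e^{-\bar Y}$ for every geometry. By (10), the exceptional event contributes $O(\epsilon)+o(1)$ to $A/\lambda$. Hence $\limsup\Theta A/\lambda\le e+O(\epsilon)$. ∎

### D. Proof of Theorem 3

Let $\vartheta$ be the mean throughput per unit area of the links of $\Lambda$ in a given slot, with interference from all active links. Suppose that $\vartheta\le\vartheta_*$ in every slot. Fatou's lemma gives $\lambda\mathbb E^0[\theta_0\mathbf 1_{\rm light}]\le\vartheta_*$. By Cauchy–Schwarz,

$$A\ge\lambda\,\mathbb P^0(\text{light})^2/\vartheta_*.\tag{13}$$

*General windows.* Take $\ell,n$ from Lemma 6 and put $a=1/(12n)$. Inside $[0,\ell)^2$, place squares $Q_1,\dots,Q_n$ of side $2a$ in a row, with gaps $3a$. Their union has diameter less than $1/2$. Define lightness with $M=a\sqrt\lambda/(3n)$.

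Suppose $\vartheta\ge\Theta/2$. A square of side $a$ carries throughput at most $W_1$. It therefore contains a transmitter of $\Lambda$ with probability at least $q_0=a^2\Theta/(2W_1)$.

Apply Lemma 5 with $k=n$. Let $E$ state that $\Lambda$ has a transmitter in each of $Q_1,\dots,Q_j$. Let $E'$ state that it has one in the lower left quarter of $Q_{j+1}$. Then $E'_U$ implies that it has one in $Q_{j+1}$, and the factor in Lemma 5 is $5/9$. By induction, all $n$ squares are occupied with probability at least $(q_0/2)^n$.

Lemma 6 now applies. Whether or not $\vartheta\ge\Theta/2$, we obtain

$$\vartheta\le(1-\kappa)\Theta,\qquad\kappa=\min\Big\{\frac12,\ \frac{s(q_0/2)^n}{4\ell^2\Theta}\Big\}.\tag{14}$$

If $m\le c_0\sqrt\lambda$, with $c_0$ small and $\lambda$ large, then (3) gives $\mathbb P^0(\text{light})^2\ge1-\kappa/2$. By (13), $\Theta A/\lambda\ge1+\kappa/2$.

*Disks.* Now call a link light if its radius is at most $a$. This fails with probability at most $m/(\pi a^2\lambda)$. The $a$-neighborhoods of the $Q_j$ are disjoint, and their union has diameter less than $1$. No link can touch two of them. By the stopping property, the events that $\Lambda$ occupies the different $Q_j$ are independent. So (14) holds again. Applying (13) and taking $c_0$ small enough proves (6).

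*The explicit bound.* Return to the first definition of lightness, with $m+1\ll M\ll\sqrt\lambda$. Then $\mathbb P^0(\text{light})\to1$. Put $\zeta=1-b(1+d)$. For $r\le d/2$, let $N_r$ count the transmitters of $\Lambda$ in the disk $B(0,r)$, and put $g_r(x)=\mathbb Ex^{N_r}$. Each of these links succeeds with probability at most $s\zeta^{N_r-1}$, so

$$\pi r^2\vartheta\le s\,g_r'(\zeta).\tag{15}$$

Independently color each link red or blue, each with probability $(1-\zeta)/2$, and otherwise leave it uncolored. Fix a large integer $K$ and put $a=K^{-2}$. Let $E$ and $E'$ state that $B(0,r)$ contains a red, respectively blue, transmitter of $\Lambda$. Both complements have probability $x_r=g_r((1+\zeta)/2)$.

If neither $E$ nor $E'_U$ occurs, then $B(0,r-2a)$ holds no colored transmitter of $\Lambda$. Lemma 5 and inclusion-exclusion therefore give

$$g_{r-2a}(\zeta)\ge x_r^2-o(1),$$

uniformly over slots. Since $g_r(\zeta)\in[0,1]$ is monotone in $r$, one of the radii $r=d/2-2ia$, $0\le i<K$, satisfies $g_{r-2a}(\zeta)\le g_r(\zeta)+1/K$. For this radius, convexity of $g_r$ gives

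$$\frac{1-\zeta}2\,g_r'(\zeta)\le x_r-g_r(\zeta)\le x_r-x_r^2+\frac1K+o(1)\le\frac14+\frac1K+o(1).$$

Substitute this into (15), using $r\ge d/2-2/K$, and apply (13). Letting $\lambda\to\infty$ and then $K\to\infty$ proves (7). ∎
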